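# Sampling by Parts Needs Its Cache: A Tight Time–Space Bound for Black-Box Chains with Signed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper proves that the memory spent by AND/OR-style sampling is necessary in a black-box model. We consider chains of $n$ signed weight functions, each bounded by $\sqrt V$ and acting as a contraction, accessed only by drawing samples and evaluating weights and proposal probabilities. A cache of $O(nV)$ samples yields the mean weight to constant additive error in time polynomial in $n$ and $V$. We show that for every fixed $\gamma>0$, large $V$ and $n_0(\gamma)\le n\le V$, every algorithm with $V^{1-\gamma}$ bits of memory needs $V^{\Omega(\log n)}$ calls. The algorithm may be adaptive, biased and computationally unbounded, and no complexity assumption is used. Recursion on a balanced AND/OR tree matches the exponent up to a factor depending on $\gamma$. The bound also holds for the probability of evidence in positive Markov chains when exponentially small error is required.

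## 1 Introduction

Importance sampling writes a sum as the mean of a product of local weights and averages this product over samples. It needs almost no memory, but its variance can be exponential in the number of weights. AND/OR importance sampling [Gogate and Dechter, 2008] stores the samples and evaluates the mean by parts, so that pieces of different samples combine into many virtual samples. The variance falls, and the cost is a cache that grows with the sample size.

We ask whether some other algorithm could obtain the same gain without the cache. Exact inference raises the same question. With $n$ variables and width $w$, search with caching takes time and space $2^{O(w)}\mathrm{poly}(n)$, while search without it takes time $2^{O(w\log n)}$ [Darwiche, 2001, Dechter and Mateescu, 2007]. Whether small memory forces the factor $\log n$ is tied to the optimality of Savitch's theorem [Allender et al., 2014, Pilipczuk and Wrochna, 2016].

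We answer the question for black-box sampling on chains with signed weights. Suppose that each weight is bounded by $\sqrt V$ and acts as a contraction. The parameter $V$ plays the part of the table size $2^w$. For additive error $1/100$ we obtain the following bounds, where a word holds one sample or one number.

| Scheme | Memory | Calls |
|---|---|---|
| Cached samples on an AND/OR graph (Theorem 3.1) | $O(nV)$ words | $O(n^3V^2)$ |
| Fresh samples on an AND/OR tree (Theorem 3.2) | $O(\log n)$ words | $V^{O(\log n)}$ |
| Any algorithm, for large $V$ and $n_0(\gamma)\le n\le V$ (Theorem 4.1) | $V^{1-\gamma}$ bits | at least $V^{c(\gamma)\log n}$ |

The first two rows use known ideas, and the third is the contribution. When $n\to\infty$ and $n=V^{o(1)}$, the rows show that polynomial time is possible with $V^{1+o(1)}$ bits and impossible with $V^{1-\gamma}$ bits.

The lower bound has two restrictions. First, the sampler is a black box, so a discarded sample cannot be regenerated from a seed. The question for explicitly given tables therefore remains open. Second, the hard weights take both signs. For positive weights we obtain the bound only at exponentially small error (Corollary 6.1).

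Section 2 fixes the model and Section 3 gives the two algorithms. Section 4 states the lower bound and constructs the hard chains. Section 5 develops the main tool, and Section 6 completes the proof. Section 7 discusses earlier work.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, the $L^2$ norm of a function and the operator norm of a matrix.

### 2.1 Summation on chains

**Definition 2.1 (Stable chain).** A *chain* consists of variables $X_0,\dots,X_n$ over $\{0,1\}^b$, a proposal distribution $Q=\prod_t Q_t$, and real weight functions $\psi_1,\dots,\psi_n$. Its *sum* is
$$Z=\mathbb E_Q\prod_{t=1}^n\psi_t(X_{t-1},X_t).$$
Let $(K_tf)(x)=\mathbb E_{Q_t}[\psi_t(x,X_t)f(X_t)]$. The chain is *$V$-stable* if, for every $t$, we have $|\psi_t|\le\sqrt V$ and $K_t:L^2(Q_t)\to L^2(Q_{t-1})$ has norm at most 1.

A stable chain has $|Z|\le1$. We assume throughout that $n,V\ge2$.

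**Example 2.2.** In a Markov chain with marginals $Q_t$, the weights $P(x'\mid x)/Q_t(x')$ define contractions. Multiplying the two end weights by functions of $X_0$ and $X_n$ bounded by 1 makes $Z$ the mean of their product. As a second example, let $O_t$ be $d\times d$ orthogonal matrices. Uniform proposals and $\psi_t=d\,O_t$ give a $d^2$-stable chain whose sum is a matrix element of $O_1\cdots O_n$.

### 2.2 Sampling with bounded memory

**Definition 2.3 ($(S,T)$-algorithm).** An $(S,T)$-algorithm has a state of $S$ bits and runs for $T$ steps. In each step it makes one call:

- $\mathrm{Sample}(t)$ returns a fresh draw from $Q_t$;
- $\mathrm{Weight}(t,x,x')$ returns $\psi_t(x,x')$;
- $\mathrm{Prob}(t,x)$ returns $Q_t(x)$.

The call is a function of the state, the step number and a random string of *coins*, which may be reread freely. The next state is a function of these and of the exact answer. The output is a function of the last state and the coins. All these functions are arbitrary measurable functions.

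The state may thus hold samples, fragments of samples, sketches or anything else.

### 2.3 Gaussian matrices

We use two standard facts. Let $m\le k$ independent standard Gaussian vectors in $\mathbb R^k$ be the columns of a matrix.

1. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt m+t$ of $\sqrt k$ [Davidson and Szarek, 2001].
2. Its Gram matrix $W$ has density proportional to $(\det W)^{(k-m-1)/2}e^{-\operatorname{tr}W/2}$ on the positive definite matrices [Muirhead, 1982].

## 3 Estimation With and Without a Cache

### 3.1 Caching samples on an AND/OR graph

Since $Q$ is a product, every cached value of $X_t$ can be attached below every cached value of $X_{t-1}$. Evaluating the resulting AND/OR graph gives the product-form estimator [Aitchison, 2019, Kuntz et al., 2022]. Unlike the original scheme of [Gogate and Dechter, 2008], it does not need two samples to share a context.

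---

**Algorithm 1** Cached sample mean

**Input:** a chain and a sample size $N$. **Output:** an estimate of $Z$.

1. Draw $x_n^1,\dots,x_n^N$ from $Q_n$ and let $f_n\equiv1$.
2. For $t=n,\dots,1$, draw $x_{t-1}^1,\dots,x_{t-1}^N$ from $Q_{t-1}$. At these points compute
$$f_{t-1}(x)=\frac1N\sum_j\psi_t(x,x_t^j)f_t(x_t^j),$$
and then discard the samples of $X_t$.
3. Return $\frac1N\sum_jf_0(x_0^j)$.

---

THEOREM **3.1.** *The sum of a $V$-stable chain can be estimated within $\varepsilon\le1$, with probability $2/3$, using $O(nV)$ words and $O(n^3V^2/\varepsilon^2)$ calls.*

*Proof.* Regard $f_t$ as a function on the whole domain. Its mean is $K_{t+1}\cdots K_n1$, which has norm at most 1. Put $a_t=\mathbb E\|f_t-\mathbb Ef_t\|^2$.

Given $f_t$, the value $f_{t-1}(x)$ has mean $(K_tf_t)(x)$ and variance at most $V\|f_t\|^2/N$. Hence $a_{t-1}\le a_t+(V/N)(1+a_t)$. Step 3 is one more step of the same kind. The output is therefore unbiased, with variance at most $(1+V/N)^{n+1}-1$. This is below 2 for $N=\lceil(n+1)V\rceil$. Average $\lceil6/\varepsilon^2\rceil$ runs and apply Chebyshev's inequality. □

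### 3.2 Resampling on an AND/OR tree

Without a cache we can condition on the middle variable and recurse, following [Savitch, 1970, Darwiche, 2001].

THEOREM **3.2.** *The same guarantee can be achieved with $O(\log n)$ words and $V^{O(\log n)}/\varepsilon^2$ calls.*

*Proof.* Let $\Psi_{s,t}(x,x')$ be the mean of $\psi_{s+1}\cdots\psi_t$ given $X_s=x$ and $X_t=x'$. For $t-s\ge2$ it is the inner product of $\psi_{s+1}(x,\cdot)$ with $K_{s+2}\cdots K_{t-1}\psi_t(\cdot,x')$. Thus $|\Psi_{s,t}|\le V$ in all cases.

If $t=s+1$, evaluate $\Psi_{s,t}$ directly. Otherwise draw $m=\lceil4V^2\rceil$ values of the middle variable, one at a time. For each value multiply independent estimates of the two halves, and average the products.

This estimate is unbiased. Its second moment is at most $2V^2$ by induction, because $V^2+(2V^2)^2/m\le2V^2$. It takes at most $(3m)^{\lceil\log_2n\rceil}$ calls. Finally, average it over $\lceil6V^2/\varepsilon^2\rceil$ draws of $(X_0,X_n)$. □

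In both algorithms every intermediate estimate is at most $V^{n/2}$ in absolute value. Numbers of $O(n\log V+\log(1/\varepsilon))$ bits therefore suffice.

## 4 The Cache Is Necessary

THEOREM **4.1** (Time–space lower bound)**.** *For every $\gamma\in(0,1)$ there are $c>0$, $n_0$ and $V_0$ with the following property. Let $V\ge V_0$ and $n_0\le n\le V$, and take samples of a suitable length $b=O(\log n\log V)$. Suppose that an $(S,T)$-algorithm with $S\le V^{1-\gamma}$ finds the sign of $Z$, with probability at least $2/3$, on every $V$-stable chain with $|Z|\ge1/50$. Then*
$$T\ge V^{c\log n}.$$
*In particular, the bound applies to estimating $Z$ within $1/100$.*

In the hard chain every sample hides a Gaussian vector, and the weights are inner products of vectors at neighboring variables. The sum is essentially the normalized inner product of the two end vectors. We regard a run of the algorithm as a graphical model over the hidden vectors. Small memory gives this model a decomposition along time with small separators. We eliminate vectors along that decomposition and show that a polynomial increase in time extends the distance over which inner products can be learned by only a constant factor.

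### 4.1 The hard chains

From here on $V$ is sufficiently large in terms of $\gamma$, and $o(1)$ refers to $V\to\infty$. Set
$$\theta=\lfloor V^{\gamma/16}\rfloor,\qquad k=\lfloor V/\theta^2\rfloor,\qquad M=\lfloor k/\theta^{12}\rfloor,\qquad \sigma=\sqrt M,\qquad A=\lceil240/\gamma\rceil .$$
For $1\le S\le V^{1-\gamma}$ these satisfy
$$\theta(2S+2)\le M,\qquad \sigma/\sqrt k\le\theta^{-6},\qquad \theta\le k,\qquad \theta^{A/2}\ge k^7. \tag{1}$$

Take $n_0=A+1$. We may assume that $n\le\theta^{1/3}$. For larger $n\le V$, we pad a chain of length $\lfloor\theta^{1/3}\rfloor$ with constant variables and unit weights, which changes only $c$.

Let $h\ge1$ be the largest integer with $A^h<n$. It suffices to rule out
$$T=\theta^h,$$
since this is $V^{\Omega(\log n)}$. Put $D=T^2k^{10}$ and $b=\lceil\log_2(4kT^2D)\rceil$. Both $\log D$ and $b$ are $O(\log n\log V)$.

**Definition 4.2 (Gaussian chain).** Let $|\rho|\le\rho_0=1/40$. There is one *point* $u$ at level 0, one point $v$ at level $n$, and $D$ *inner points* at each level $1,\dots,n-1$.

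- Each point $\alpha$ carries a vector $\xi_\alpha\in\mathbb R^k$. The vectors $\xi_u,\xi_v$ are fixed, with norm $\sqrt k$ and inner product $\rho k$. The others are independent standard Gaussians.
- The points of each inner level receive *names* through an independent, uniformly random injection into $\{0,1\}^b$. The points $u,v$ are named $0^b$. The proposal $Q_t$ is uniform on the names at level $t$.
- On the names of points $\alpha,\beta$ at levels $t-1,t$, the weight $\psi_t$ is $\eta\langle\xi_\alpha,\xi_\beta\rangle$, where $\eta=(1+k^{-2})^{-1}$. For $t=1$ and $t=n$ it is further divided by $\sqrt k$. If an argument is not a name, the weight is 0.

For a set $U$ of points with Gram matrix $G$, write
$$z_U=(G-k\,\mathrm{Id})/\sqrt k .$$
For a pair $e=\{\alpha,\beta\}$ of distinct points, let $H_e$ be the matrix with ones at $(\alpha,\beta)$ and $(\beta,\alpha)$ and zeros elsewhere.

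LEMMA **4.3.** *With probability $1-o(1)$ both of the following hold.*

*(a) The chain is $V$-stable and $|Z-\rho|\le1/k$.*

*(b) Every set $U\supseteq\{u,v\}$ of at most $M$ points has $\|z_U-\rho\sqrt kH_{uv}\|\le\theta^{1/2}\sigma$.*

*Proof.* (a) By conditioning on one of the two vectors, an inner product between adjacent levels exceeds $\theta\sqrt k\le\sqrt V$ in absolute value with probability at most $2e^{-\theta^2/8}+2e^{-k/3}$. There are only $e^{O(\log^2V)}$ such pairs.

Let $\Sigma_t$ be the average of $\xi_\alpha\xi_\alpha^\top$ over inner level $t$. The squared Frobenius norm of $\Sigma_t-\mathrm{Id}$ has mean $(k^2+k)/D$. By Markov's inequality, with probability $1-o(1)$ we have $\|\Sigma_t-\mathrm{Id}\|\le k^{-2}$ for all $t$.

The map $f\mapsto\mathbb E_{Q_t}[f\xi]$ has norm $\|\Sigma_t\|^{1/2}$. At the two ends, the same map divided by $\sqrt k$ has norm 1. Each $K_t$ is $\eta$ times one such map followed by the adjoint of another, so $\|K_t\|\le1$. Finally,
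$$Z=\eta^n\,\xi_u^\top\Sigma_1\cdots\Sigma_{n-1}\xi_v/k=\rho+O(n/k^2).$$

(b) Put $t=\theta^{1/4}\sigma$. By Fact 1, the block of $z_U$ on the inner points has norm at most $3(\sigma+t)$. The rows of $u$ and $v$, restricted to the inner points, are standard Gaussian vectors and have norm at most $\sigma+t$. These bounds fail with probability at most $4e^{-\sqrt\theta M/2}$. There are at most $(nD)^M$ sets, and $5(\sigma+t)\le\theta^{1/2}\sigma$. □

### 4.2 Small memory keeps few samples

We implement the sampler by independent uniform indices $i_1,\dots,i_T\in\{1,\dots,D\}$. A call for an inner level at step $\tau$ returns the name of point number $i_\tau$ of that level. Let $\omega$ consist of the names, the indices and the coins. It is independent of the vectors.

**Definition 4.4 (Narrow trace).** A *trace* is a sequence of $T+1$ states that starts with the initial state. Together with $\omega$, it determines all calls and the output. A point is *used* at a step if its name is an argument, at its own level, of a Weight or Prob call at that step. The trace is *narrow* if, for every $\tau$, at most $S$ inner points are used both at a step $\le\tau$ and at a step $>\tau$.

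LEMMA **4.5.** *The trace of the run is narrow with probability $1-o(1)$.*

*Proof.* Fix everything except the names. Fix also a time $\tau$ and a state, and run the algorithm from that state at that time. Call an argument at an inner level a *guess* if this run has not yet received or submitted it at that level.

Expose the names only as the run needs them. At most $2T$ strings have been seen, and the unexposed names are uniform among the remaining strings. Given the past, a guess is therefore a name with probability at most $D/(2^b-2T)\le2D/2^b$. There are at most $2T$ guesses, so $j$ or more are correct with probability at most
$$(4TD/2^b)^j\le(kT)^{-j}.$$

Take a union bound over the $T2^S$ starting configurations. With probability $1-o(1)$, none of these runs makes $S+1$ correct guesses. With probability $1-o(1)$, the actual run also makes no correct guess and the indices are distinct.

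Suppose these events hold, and let an inner point be used on both sides of time $\tau$. It was sampled by time $\tau$, so it is never sampled again. Its first use after $\tau$ is then a correct guess of the run restarted from the actual state at time $\tau$. There are at most $S$ such points. □

## 5 Eliminating Hidden Vectors

Throughout this section $\{u,v\}\subseteq B\subseteq U$, $|U|\le M$ and $I=U\setminus B$. We study the effect of integrating out the vectors of $I$.

### 5.1 Local messages

The coordinates of a symmetric matrix $z$ are the entries $z_e$, indexed by unordered pairs $e$, diagonal pairs included. Write $d_e=\partial/\partial z_e$. The *length* $|e|$ is the difference between the levels of the two points of $e$. Given a range $r\ge1$, a pair is *short* if $|e|\le r$ and *long* otherwise.

Keeping only the short entries of a matrix increases its norm by a factor of at most $2n+1$. Indeed, the entries with a given signed level difference form a direct sum of submatrices.

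Let $\mathcal B_U(R)$ be the set of real symmetric matrices indexed by $U$ whose distance in operator norm from the segment $\{\rho\sqrt kH_{uv}:|\rho|\le\rho_0\}$ is less than $R\sigma$. Let $\mathcal B^{\mathbb C}_U(R)$ be the corresponding set of complex symmetric matrices. Both sets are open and convex.

**Definition 5.1 (Local function).** A measurable function $\Phi:\mathcal B_U(R)\to[0,1]$ is *$(r,J)$-local* if it is $J$ times continuously differentiable in the long coordinates when the others are fixed, and
$$|d_{e_1}\cdots d_{e_s}\Phi|\le k^{-4\min(J,\ \sum_i|e_i|/r)}\,\Phi$$
for every list of $s\le J$ long pairs.

A local function of a principal submatrix containing $u,v$ is also a local function of the whole matrix.

Let $\varphi$ be a product of at most $\theta$ functions that are $(r,J)$-local. Take $a\le J$ long pairs of total length $\Lambda$. The product rule gives the bound $\theta^ak^{-4\min(J,\Lambda/r)}\varphi$. Since $\min(J,\Lambda/r)\ge a$, it follows that
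$$|d_{e_1}\cdots d_{e_a}\varphi|\le k^{-2a}\,\theta^{-\min(J,\Lambda/r)}\,\varphi. \tag{2}$$

Write $z=z_B+y$, where $z_B$ is supported on $B\times B$ and $y$ vanishes there. Split $y=y^{\rm s}+y^{\rm l}$ into its short and long entries. With $q=\lfloor\theta/2\rfloor$, define
$$\mathcal Y_r=\{y:\ \|y^{\rm s}\|\le\theta\sigma,\ \ \operatorname{tr}(y^{\rm l})^{2q}\le(\theta\sigma)^{2q}\}.$$
On this set $\|y\|\le2\theta\sigma$. Let $p(z)$ be the density of $y$ given the vectors of $B$.

THEOREM **5.2** (Elimination)**.** *Let $R+2\theta\le\theta^2$, and let $J\le n$ be a positive multiple of $A$. If $\varphi$ is a product of at most $\theta$ functions that are $(r,J)$-local on $\mathcal B_U(R+2\theta)$, then*
$$\Phi(z_B)=\int_{\mathcal Y_r}\varphi(z_B+y)\,p(z_B+y)\,dy \tag{3}$$
*is $(Ar,J/A)$-local on $\mathcal B_B(R)$.*

If $I$ is empty, we read (3) as $\Phi=\varphi$, and the claim follows from (1) and (2). We assume from now on that $I$ is not empty.

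### 5.2 Derivatives as sums over walks

Put $G=k\,\mathrm{Id}+\sqrt kz$, $k'=k-|B|$ and $\kappa=(k-|U|-1)/2$. Define
$$C=G_{BB}^{-1}G_{BI},\qquad W=G_{II}-G_{IB}C.$$
Given the vectors of $B$, the columns of $G_{BI}$ are independent $N(0,G_{BB})$. The matrix $W$ is independent of them, and is the Gram matrix of $|I|$ standard Gaussians in dimension $k'$. By Fact 2,
$$p=\text{const}\cdot(\det G_{BB})^{-|I|/2}(\det W)^{\kappa}\,e^{-\operatorname{tr}G_{II}/2}. \tag{4}$$

Let $\partial_{\alpha\beta}=k^{-1/2}d_{\alpha\beta}$ be the derivative in an entry of $G$. For pairs outside $B\times B$ put $\Gamma_{\alpha\beta}=-(1+\delta_{\alpha\beta})\partial_{\alpha\beta}$. For $i,j\in I$ put $p_{ij}=W_{ij}\,p/k'$.

LEMMA **5.3.** *For $i,j\in I$ and distinct $\alpha,\beta\in B$,*
$$p_{ij}=\delta_{ij}p+\sum_{l\in I}\Gamma_{il}\,p_{lj},\qquad \partial_{\alpha\beta}\,p=\sum_{i,j\in I}\Gamma_{\alpha i}\Gamma_{j\beta}\,p_{ij}.$$

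*Proof.* Note that $2\kappa+|I|+1=k'$. From (4),
$$\Gamma_{il}\log p=\delta_{il}-2\kappa(W^{-1})_{il},\qquad \sum_l\Gamma_{il}W_{lj}=-(|I|+1)\delta_{ij}.$$
Hence $\sum_l\Gamma_{il}(W_{lj}p)=(W_{ij}-k'\delta_{ij})p$, which is the first identity. Next,
$$\Gamma_{j\beta}\log p=2\kappa(CW^{-1})_{\beta j},\qquad \sum_j\Gamma_{j\beta}W_{ij}=(|I|+1)C_{\beta i}.$$
Hence $\sum_j\Gamma_{j\beta}p_{ij}=C_{\beta i}p$. Applying $\Gamma_{\alpha i}$ and summing over $i$ gives
$$\big(2\kappa(CW^{-1}C^\top)_{\alpha\beta}-|I|(G_{BB}^{-1})_{\alpha\beta}\big)\,p.$$
By (4), this equals $\partial_{\alpha\beta}p$. □

Substitute the first identity $J$ times into the second. For $e=\{\alpha,\beta\}\subseteq B$ we get
$$d_ep=\mathcal D_ep+\mathcal R_e,\qquad \mathcal D_e=\sum_{m=2}^{J+1}\mathcal D_{e,m}, \tag{5}$$
where
$$\mathcal D_{e,m}=\sqrt k\sum_{i_1,\dots,i_{m-1}\in I}\Gamma_{\alpha i_1}\Gamma_{i_1i_2}\cdots\Gamma_{i_{m-1}\beta},$$
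$$\mathcal R_e=-\sum_{j\in I}d_{j\beta}\sum_{i_1,\dots,i_{J+1}\in I}\Gamma_{\alpha i_1}\Gamma_{i_1i_2}\cdots\Gamma_{i_Ji_{J+1}}\,p_{i_{J+1}j}.$$
Thus $\mathcal D_{e,m}$ is a sum over walks of $m$ steps from $\alpha$ to $\beta$ through $I$. We show next that every step gains a factor $1/\theta$.

On $\mathcal B_U^{\mathbb C}(2\theta^2)$ we can write $G=k(\Omega+E)$, where $\Omega=\mathrm{Id}+\rho H_{uv}$, $|\rho|\le\rho_0$ and $\|E\|\le2\theta^2\sigma/\sqrt k$. So $p$ extends to a holomorphic function without zeros on this set, and $\|W/k'\|\le2$ there.

Let $g$ be the matrix with entries $(1+\delta_{\alpha\beta})d_{\alpha\beta}\log p$ outside $B\times B$, and zero on $B\times B$. Since $\det W=\det G/\det G_{BB}$, the entries outside $B\times B$ are those of $2\kappa\sqrt k\,G^{-1}-\sqrt k\,\mathrm{Id}$. Expand $(\Omega+E)^{-1}$ to first order in $E$, and use that $\Omega^{-1}-\mathrm{Id}$ is supported on $\{u,v\}^2$. By (1) we get, in operator norm,
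$$g=-\Omega^{-1}y\,\Omega^{-1}+O(\sigma/\theta^2),\qquad\text{and hence}\qquad \|g\|\le5\theta^2\sigma. \tag{6}$$

A *mask* is the indicator matrix of one of $B\times I$, $I\times I$ and $I\times B$, or of the short pairs in one of these blocks.

LEMMA **5.4.** *Let $R'+1\le2\theta^2$, and let $F$ be holomorphic on $\mathcal B^{\mathbb C}_U(R'+1)$ with $\|F\|\le1$. The following bounds hold on $\mathcal B_U^{\mathbb C}(R')$.*

*(a) If $F$ takes values in $\mathbb C^U$ and $\mu$ is a mask, then the holomorphic vector with entries $p^{-1}\sum_\beta\mu_{\alpha\beta}\Gamma_{\alpha\beta}(F_\beta p)$ has norm at most $1/\theta$.*

*(b) If $F$ is scalar, then $|p^{-1}d_e(Fp)|\le k$ for every pair $e$.*

*Proof.* (a) The vector equals $-k^{-1/2}\big((\mu\circ g)F+F'\big)$, where $\circ$ is the entrywise product and
$$F'_\alpha=\sum_\beta\mu_{\alpha\beta}(1+\delta_{\alpha\beta})d_{\alpha\beta}F_\beta.$$
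By (6), $\|\mu\circ g\|\le5(2n+1)\theta^2\sigma$.

Let $x$ be a unit vector. Then $\sum_\alpha x_\alpha F'_\alpha$ is a sum over $\beta$ of directional derivatives of $F_\beta$. The direction is $w\mathbf 1_\beta^\top+\mathbf 1_\beta w^\top$, where $w_\alpha=\mu_{\alpha\beta}x_\alpha$ and $\mathbf 1_\beta$ is a coordinate vector. This direction has norm at most 2, so Cauchy's estimate bounds each derivative by $2/\sigma$. Hence $\|F'\|\le2M/\sigma=2\sigma$. The claim follows from (1) and $n\le\theta^{1/3}$.

(b) By (4), $|d_e\log p|\le5\sqrt k$. Cauchy's estimate gives $|d_eF|\le1$. □

Starting from radius $2\theta^2$, we may apply the lemma up to $\theta^2$ times and still have a bound on $\mathcal B_U(\theta^2)$. To apply a sum over walks from $\alpha$ to $\beta$ to a scalar function $Fp$, start from the vector $F\mathbf 1_\beta$, use (a) once for each step, and read off coordinate $\alpha$. Consequently, **a product of masked walk sums with fixed endpoints and $m\le\theta^2$ steps in all maps $p$ to a function bounded by $\theta^{-m}p$.**

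### 5.3 The cutoff is negligible

We will integrate by parts in the long coordinates of $y$. The next lemma controls the surface terms.

LEMMA **5.5.** *Under the assumptions of Theorem 5.2, fix $z_B\in\mathcal B_B(R)$ and $y^{\rm s}$ with $\|y^{\rm s}\|\le\theta\sigma$. Let $L=\operatorname{tr}(y^{\rm l})^{2q}$, and let $\mathcal K=\{L\le(\theta\sigma)^{2q}\}$ in the space of long coordinates of $y$. Then*
$$\int_{\partial\mathcal K}\varphi p\le2^{-\theta/2}\int_{\mathcal K}\varphi p.$$

*Proof.* We first show that on $\mathcal K$
$$d_e(\varphi p)=(-y_e+\Delta_e)\,\varphi p,\qquad \|\Delta\|\le\theta\sigma/4, \tag{7}$$
for a symmetric matrix $\Delta$ supported on the long coordinates of $y$. There are three contributions to $\Delta$.

- Put $N=\Omega^{-1}-\mathrm{Id}$. Since $y$ vanishes on $B\times B$, we have $\Omega^{-1}y\Omega^{-1}=y+Ny+yN$. The matrix $Ny$ has at most two nonzero rows, and $\|N\|\le1/39$. So $Ny+yN$ has Frobenius norm at most $2\sqrt2\cdot2\theta\sigma/39<\theta\sigma/6$. Deleting the short entries does not increase this norm.
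- The long part of the error term in (6) has norm $O(n\sigma/\theta^2)$.
- By (2), the derivatives of $\varphi$ contribute norm at most $M/k^2$.

This proves (7).

Diagonalizing $y^{\rm l}$ and applying Young's inequality gives
$$d_e^2L=2q\sum_{j=0}^{2q-2}\operatorname{tr}\big((y^{\rm l})^jH_e(y^{\rm l})^{2q-2-j}H_e\big)\le4q^2\operatorname{tr}\big(H_e^2(y^{\rm l})^{2q-2}\big).$$
Also $\sum_eH_e^2\preceq\sigma^2\,\mathrm{Id}$. With $\lambda$ running over the eigenvalues of $y^{\rm l}$, equation (7) now yields
$$\operatorname{div}(\varphi p\,\nabla L)\le\varphi p\sum_\lambda2q\,\lambda^{2q-2}\Big(2q\sigma^2+\tfrac14\theta\sigma|\lambda|-\lambda^2\Big).$$
The bracket is negative when $|\lambda|\ge\theta\sigma/2$, and is at most $(\theta\sigma/2)^2$ otherwise. So the right side is at most $2qM(\theta\sigma/2)^{2q}\varphi p$.

On $\partial\mathcal K$ the coordinate vector has norm at most $\theta M$. Euler's identity then gives $\|\nabla L\|\ge2q(\theta\sigma)^{2q}/(\theta M)$. By the divergence theorem,
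$$\int_{\partial\mathcal K}\varphi p\le\theta M^24^{-q}\int_{\mathcal K}\varphi p.$$
This suffices, because $M$ is bounded by a power of $\theta$ that depends only on $\gamma$. □

### 5.4 Proof of Theorem 5.2

Clearly $0\le\Phi\le1$. The domain of integration does not depend on $z_B$, and the relevant derivatives of the integrand are locally bounded. We may therefore differentiate under the integral.

Take $1\le s\le J/A$ pairs $e_1,\dots,e_s$ in $B$, each of length greater than $Ar$. Put
$$\ell=\sum_i|e_i|,\qquad Y=\min(J,\ell/r).$$
In the rest of the proof, short and long refer to the range $r$. Each derivative $d_{e_i}$ falls either on $\varphi$ or on $p$.

**Remainders.** Suppose that $d_{e_1},\dots,d_{e_j}$ fall on $p$. All our operators commute, so (5) gives
$$d_{e_1}\cdots d_{e_j}p=\mathcal D_{e_1}\cdots\mathcal D_{e_j}p+\sum_{i=1}^j\mathcal D_{e_1}\cdots\mathcal D_{e_{i-1}}\,d_{e_{i+1}}\cdots d_{e_j}\mathcal R_{e_i}.$$
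Apply Lemma 5.4 starting from the columns of $W/k'$. It gives $|\mathcal R_e/p|\le2Mk\,\theta^{-J-1}\le k^2\theta^{-J}$. Each further $d_e$ or $\mathcal D_e$ multiplies the bound by at most $k$. This uses at most $s(J+2)\le\theta^2$ successive applications of the lemma.

By (2), the derivatives of $\varphi$ are bounded by $\varphi$. All remainders together therefore contribute at most
$$2^ss\,k^{s+1}\theta^{-J}\,\Phi. \tag{8}$$

**Main terms.** The other terms are indexed by $(m_1,\dots,m_s)\in\{1,\dots,J+1\}^s$. The value $m_i=1$ means that $d_{e_i}$ falls on $\varphi$, and we view this as a walk with a single *direct* step. A value $m_i\ge2$ means that $\mathcal D_{e_i,m_i}$ acts on $p$. Put $m=\sum_im_i$. We claim that the term is at most
$$2k^{s/2}\,2^m\,\theta^{-(m+Y)/2}\,\Phi \tag{9}$$
in absolute value. The factor $k^{s/2}$ accounts for the factors $\sqrt k$ in the operators $\mathcal D_{e,m}$, and we omit it below.

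*Case $m>J$.* Every direct step gains a factor $1/\theta$ by (2), and every other step does so by Lemma 5.4. The term is at most $\theta^{-m}\Phi$. Since $m\ge Y$, this implies (9).

*Case $m\le J$.* Split the term according to which steps are long. There are at most $2^m$ patterns. Consider a pattern with $a$ long steps, counting the direct ones, and fix the endpoints of these steps. There are at most $k^{2a}$ choices. Let $\Lambda$ be the total length of the long steps.

The sums over the remaining points form a product of masked walk sums with $m-a$ short steps. This product maps $p$ to a function $\Xi$ with $|\Xi|\le\theta^{-(m-a)}p$.

Each long step that is not direct applies $-k^{-1/2}d_e$ to $\Xi$, where $e$ is a long coordinate of $y$. Move these derivatives onto $\varphi$ one at a time, integrating by parts over $\mathcal K$. By (2), the final integral is at most
$$k^{-2a}\theta^{-X}\Phi,\qquad\text{where } X=\min(J,\Lambda/r)+m-a.$$
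We have $X\ge m$, because $\min(J,\Lambda/r)\ge a$. The walks join the endpoints of the pairs $e_i$, so $\ell\le\Lambda+r(m-a)$, and hence also $X\ge Y$.

There are at most $a$ surface terms. By (2) and Lemma 5.4(b), the integrand of each is at most $k^a\varphi p$. By Lemma 5.5 their sum is at most
$$a\,k^a2^{-\theta/2}\Phi\le k^{-2a}\theta^{-J}\Phi,$$
where we used $a\le J\le\theta^{1/3}$. Both $X$ and $J$ are at least $(m+Y)/2$. Summing over endpoints and patterns proves (9).

**Conclusion.** Sum (9) over $(m_1,\dots,m_s)$, using $\sum_{j\ge1}(2/\sqrt\theta)^j\le1/2$, and add (8). This gives
$$|d_{e_1}\cdots d_{e_s}\Phi|\le k^{3s}\theta^{-Y/2}\Phi.$$
Now $Y=Ax$, where $x=\min(J/A,\ \ell/(Ar))\ge s$. By (1), the right side is at most $k^{3x-7x}\Phi=k^{-4x}\Phi$, as required. □

## 6 From Elimination to the Lower Bound

### 6.1 Proof of Theorem 4.1

Fix $\omega$ and a narrow trace $\pi$. Only the vectors remain random.

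**The decomposition.** Arrange the $T=\theta^h$ steps, in order, as the leaves of a complete $\theta$-ary tree. Each node $\nu$ then spans an interval of time.

- For a leaf, let $B_\nu$ consist of $u$, $v$ and the points used at that step.
- For any other node, let $B_\nu$ consist of $u$, $v$ and the points used both inside and outside its interval. Let $U_\nu$ be the union of the sets $B_{\nu'}$ over its children $\nu'$.

We have $B_\nu\subseteq U_\nu$, and $B_{\rm root}=\{u,v\}$. Narrowness gives $|B_\nu|\le2S+2$, so $|U_\nu|\le M$ by (1).

**The messages.** Put $R_j=\theta(2h-2j+1)$, which is at most $\theta^2$. At the leaf of step $\tau$, let $\Phi_\nu$ be the indicator that the answer to the call takes state $\pi_{\tau-1}$ to $\pi_\tau$. It depends on at most one coordinate of $z$, of length 1. It is therefore $(1,A^h)$-local.

At a node of height $j\ge1$, define $\Phi_\nu$ by (3) with $B=B_\nu$, $U=U_\nu$ and $r=A^{j-1}$, where $\varphi$ is the product of the children's messages. By Theorem 5.2 and induction, $\Phi_\nu$ is $(A^j,A^{h-j})$-local on $\mathcal B_{B_\nu}(R_j)$. None of these functions depends on $\rho$.

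**Their meaning.** Let $\mathcal E_\nu$ be the event that all leaf indicators in the subtree of $\nu$ equal 1, and that $y$ lies in the corresponding set $\mathcal Y_r$ at every non-leaf node of this subtree. We claim that at height $j$,
$$\Pr(\mathcal E_\nu\mid\text{vectors of }B_\nu)=\Phi_\nu(z_{B_\nu})\qquad\text{whenever } z_{B_\nu}\in\mathcal B_{B_\nu}(R_j). \tag{10}$$

This is clear at a leaf. At any other node, a point used under a child $\nu'$ and lying outside $B_{\nu'}$ is used nowhere else. Given the vectors of $U_\nu$, the events of the children are therefore independent, and each depends on the given vectors only through $B_{\nu'}$. If $y\in\mathcal Y_r$, then $z_{U_\nu}\in\mathcal B_{U_\nu}(R_{j-1})$, so the claim applies to every child. Integrating over $y$ gives (10).

**The root.** Write $\mathcal E(\pi)$ for the event at the root, and $\Pr_\pm$ for probability when $\rho=\pm\rho_0$. By (10),
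$${\Pr}_\pm(\mathcal E(\pi))=\Phi_{\rm root}(\pm\rho_0\sqrt kH_{uv}).$$
The root message is $(A^h,1)$-local, and the pair $\{u,v\}$ has length $n>A^h$. Thus $|d_{uv}\Phi_{\rm root}|\le k^{-4}\Phi_{\rm root}$. Integrating along the segment gives
$${\Pr}_+(\mathcal E(\pi))\le(1+1/k)\,{\Pr}_-(\mathcal E(\pi)). \tag{11}$$

**Summing over traces.** If $\mathcal E(\pi)$ holds, then the run has trace $\pi$. Conversely, suppose that the run has trace $\pi$ and that Lemma 4.3(b) holds. Then $\|y\|\le2\theta^{1/2}\sigma$ at every non-leaf node. Both $y^{\rm s}$ and $y^{\rm l}$ have norm at most $(4n+4)\theta^{1/2}\sigma\le\theta\sigma/2$. Since $M4^{-q}\le1$, we get $y\in\mathcal Y_r$, so $\mathcal E(\pi)$ holds.

Sum (11) over the narrow traces with output "positive", and average over $\omega$. By Lemmas 4.3(b) and 4.5,
$${\Pr}_+(\text{positive})\le(1+1/k)\,{\Pr}_-(\text{positive})+o(1).$$
By Lemma 4.3(a), with probability $1-o(1)$ the chain is $V$-stable, $|Z|\ge1/50$, and $Z$ has the sign of $\rho$. A correct algorithm would therefore have $\Pr_+(\text{positive})\ge2/3-o(1)$ and $\Pr_-(\text{positive})\le1/3+o(1)$. This is a contradiction. □

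### 6.2 Probability of evidence

The signs can be removed if high precision is required. Let $\delta=1/(2\sqrt V)$. Consider Bayesian networks $Y_0\to\cdots\to Y_n$ whose marginals $Q_t$ serve as the proposal. The Weight call returns $w_t(y,y')=P(y'\mid y)/Q_t(y')$. Assume that:

- all weights lie in $[1/2,3/2]$;
- consecutive variables have maximal correlation at most $\delta$, that is, the kernel $w_t-1$ has operator norm at most $\delta$;
- the first bits of $Y_0$ and $Y_n$ are each unbiased, and the evidence $\mathbf e$ states that both equal 1.

COROLLARY **6.1.** *On these networks, $P(\mathbf e)$ can be estimated within $\delta^n/400$, with probability $2/3$, using $O(nV)$ words and $O(n^3V^2)$ calls. For $V$ and $n$ as in Theorem 4.1, every algorithm that does so with $V^{1-\gamma}$ bits needs $V^{c\log n}$ calls.*

*Proof.* The weights $\psi_t=(w_t-1)/\delta$ are $V$-stable and have mean zero in each argument. In the expansion of $\prod_t(1+\delta\psi_t)$, only the empty product and the full product survive averaging over the inner variables. Hence
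$$P(\mathbf e)=\tfrac14+\delta^n\,\mathbb E_Q\Big[1_{\mathbf e}\prod_t\psi_t\Big].$$
Absorbing the evidence into $\psi_1$ and $\psi_n$ preserves stability, so Theorem 3.1 applies.

For the lower bound, take any $V$-stable chain with weights $\psi_t$ and sum $Z$. Let $Y_t=(s_t,X_t)$, where under the proposal $s_t$ is an independent uniform sign that serves as the first bit. Put
$$w_t=1+\delta\,s_{t-1}s_t\,\psi_t(X_{t-1},X_t).$$
This network satisfies the assumptions, and $P(\mathbf e)=(1+\delta^nZ)/4$. Each call to it is simulated by one call to the chain, with the signs taken from the coins. An estimate of $P(\mathbf e)$ within $\delta^n/400$ gives $Z$ within $1/100$. □

## 7 Related Work and Summary

Exchanging memory for variance through the structure of a graphical model is the idea of [Gogate and Dechter, 2008]. Related recombination appears in the multilevel method of [Lüscher and Weisz, 2001], which treats signed observables, and in [Aitchison, 2019, Kuntz et al., 2022]. These papers study particular estimators. Theorem 4.1 concerns all algorithms with a given amount of memory.

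For exact summation, time–space tradeoffs are given by [Darwiche, 2001, Dechter and Mateescu, 2007, Deeds et al., 2025]. These are upper bounds. [Allender et al., 2014, Pilipczuk and Wrochna, 2016] relate the optimality of such tradeoffs to conjectures in complexity theory. Superpolynomial tradeoffs have been proved when the permitted operations are restricted, for example for graph automata [Edmonds et al., 1999] and for resolution [Beame et al., 2012]. We restrict the access to the input and leave the computation arbitrary.

Unconditional memory bounds are also known for parity learning [Raz, 2016], regression [Sharan et al., 2019], convex optimization [Marsden et al., 2022] and streaming mean estimation [Wu et al., 2026]. These results do not address summation over a graphical model. We know of no earlier proof that the exponent $\log n$ of recursive conditioning is necessary for general sampling algorithms.

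Three ingredients of the proof have precedents. Random names come from the generic group model [Shoup, 1997], and Lemma 4.5 follows the pebbling arguments for random labels of [Dwork et al., 2005]. The recursive division of time follows [Beame et al., 2012]. The identities of Lemma 5.3 are of the kind studied for the Wishart distribution by [Haff, 1979]. The new ingredient is Theorem 5.2. It holds pointwise for every narrow trace, so adaptivity needs no separate treatment.

In summary, on black-box stable chains with signed weights, a cache of $O(nV)$ samples gives polynomial time. For large $V$ and $n_0(\gamma)\le n\le V$, algorithms with $V^{1-\gamma}$ bits cannot improve the exponent of recursion on an AND/OR tree by more than a factor depending on $\gamma$. We have not proved such a bound for nonnegative weights at constant relative error, nor for samplers whose seeds the algorithm controls.
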